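# DEGREES OF EFFICIENCY AND THE THRESHOLD OF STABLE CHOICE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rule of choice assigns an efficient point to every compact convex subset of the unit ball of a normed space, ordered by a closed convex pointed cone \(K\neq\{0\}\). We study how accurately the set must be known, in the Hausdorff distance, if the chosen point is to vary by at most a fixed \(\varepsilon<1/4\). Let \(\beta(K)\) be the distance from the origin to the convex hull of the unit vectors of \(K\). Up to a factor two, it is the best slope that can be guaranteed for sharp minima of the oriented distance scalarization. We prove that no rule tolerates errors larger than \(8\varepsilon\beta(K)\), even if \(K\) has interior points and only weak efficiency is required. In a uniformly convex space a superefficient rule tolerates errors \(c\beta(K)\), where \(c>0\) depends only on the space and on \(\varepsilon\). For \(m\) objectives and the \(\ell_p\) norm, \(1<p\le\infty\), the threshold has exact order \(m^{1/p-1}\). If \(K\) has no bounded base, no rule is uniformly continuous. For the Euclidean norm, the Pareto order and fixed \(\varepsilon\le 1/10\), randomization raises the threshold from order \(m^{-1/2}\) to an order between \((m\log m)^{-1/3}\) and \(m^{-1/5}\).

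**Key words.** Vector optimization, stability, superefficiency, sharp minima, bounded base, selections

**AMS subject classifications.** 90C29, 90C31, 49K40, 54C65

**1. Introduction.** One of the main reasons for refining the notion of efficiency is the wish for solutions which survive small errors in the data. Strict efficiency [3] and superefficiency [4] both serve this purpose. Zaffaroni [14] arranged these and four other notions in a hierarchy, and showed that they correspond to increasingly strong kinds of minimality for a single scalar problem. Strictly efficient points are its well-posed minima, and superefficient points are its sharp minima.

The stability theory built on these ideas concerns a given admissible set. Under growth or containment conditions on that set, its efficient points persist when it is perturbed; see Bednarczuk [2, 3]. Many results assume that the ordering cone has a bounded base. Daniilidis, De Bernardi and Miglierina [8] showed that the density of positively supported points can fail without this assumption.

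A solution method has a harder task, since it must return one point for every admissible set. Any scalarization, together with a way of choosing its parameters and breaking ties, is a rule of this kind. It is natural to ask how stable the best rule can be. One may also ask whether stability can be gained by accepting a lower degree of efficiency, which leaves more points to choose from.

Without an efficiency requirement the problem is classical. On convex subsets of the unit ball of a Hilbert space, the point of least norm is \(1/2\)-Hölder continuous, with a constant independent of the dimension [7]. The known lower bounds for Lipschitz selectors [13] therefore give no obstruction at a fixed accuracy on such sets.

The aim of this work is to show that efficiency does create an obstruction, and to measure it. The relevant quantity is the distance \(\beta(K)\) from the origin to the convex hull of the unit vectors of the cone. In every normed space, every rule on compact convex subsets of the unit ball has modulus of continuity at least
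\[
\min\{\delta/(8\beta(K)),\,1/4\}
\]
at \(\delta\). Conversely, in a uniformly convex space a superefficient rule has a modulus which is small as soon as \(\delta/\beta(K)\) is small. In such a space, at any fixed accuracy below \(1/4\), all the degrees of efficiency thus have the same threshold of stability, up to constants independent of the cone. This threshold is also the best slope that can be guaranteed for the sharp minima of [14].

The stable rules are obtained by standard regularization. The main new point is the lower bound, which rests on Brouwer's theorem. Fixed point arguments have been used in a related spirit to limit the stability of learning algorithms [6].

Section 2 introduces rules and their thresholds. Section 3 relates \(\beta(K)\) to the scalarized problem and collects two perturbation lemmas. Section 4 contains the main results. In Section 5 we show, for the Euclidean Pareto order, that randomized rules beat the deterministic threshold but still lose a power of the number of objectives.

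**2. Degrees of Efficiency and Rules of Choice.** Let \(Y\) be a real normed space with closed unit ball \(B\), and let \(K\ne\{0\}\) be a closed convex pointed cone. We denote by \(\mathcal C\) the family of nonempty compact convex subsets of \(B\), and by \(h\) the Hausdorff distance.

A point \(y_0\in S\) is *efficient*, \(y_0\in E(S)\), if \((S-y_0)\cap -K=\{0\}\). When \(\operatorname{int}K\neq\emptyset\), it is *weakly efficient*, \(y_0\in WE(S)\), if \((S-y_0)\cap-\operatorname{int}K=\emptyset\). Weak efficiency will be considered only in this case.

Let \(\Delta_{-K}=d_{-K}-d_{Y\setminus -K}\) be the oriented distance of Hiriart-Urruty [10]. By [14, Theorem 4.6], a point \(y_0\in S\) is *superefficient*, \(y_0\in SE(S)\), if and only if for some \(L>0\)
\[
\Delta_{-K}(y-y_0)\ge L\|y-y_0\|\qquad\text{for all }y\in S. \tag{2.1}
\]

The other three degrees in [14] are tight proper efficiency, local superefficiency and strict efficiency. We need only two facts about them [14, Section 2]: each implies efficiency, and each follows from superefficiency when \(K\) has a bounded base. The letter \(D\) will stand for any of the six degrees.

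**Definition 2.1.** A *selector* is a map \(s:\mathcal C\to Y\) with \(s(S)\in S\) for all \(S\). It is a *rule of degree \(D\)* if \(s(S)\in D(S)\) for all \(S\). Its modulus is
\[
\omega_s(\delta)=\sup\{\|s(S)-s(S')\|: S,S'\in\mathcal C,\ h(S,S')\le\delta\},
\]
and \(\omega_s(0+)=\lim_{\delta\downarrow0}\omega_s(\delta)\).

No continuity, symmetry or measurability is assumed.

**Definition 2.2.** The *threshold* of the degree \(D\) at accuracy \(\varepsilon\) is
\[
\theta_D(\varepsilon)=\sup\{\delta>0:\ \omega_s(\delta)\le\varepsilon\text{ for some rule }s\text{ of degree }D\},
\]
with \(\sup\emptyset=0\). The same supremum over all selectors is denoted by \(\theta_0(\varepsilon)\). It does not depend on \(K\).

**Definition 2.3.** We set
\[
\beta=\beta(K)=\operatorname{dist}\big(0,\operatorname{conv}\{k\in K:\|k\|=1\}\big)\in[0,1].
\]

If \(\beta>0\), separating this convex hull from the open ball of radius \(\beta\) gives \(\phi\in Y'\) with
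\[
\|\phi\|=1,\qquad \phi(k)\ge\beta\|k\|\quad\text{for all }k\in K. \tag{2.2}
\]
We fix such a functional whenever \(\beta>0\). Conversely, if a functional of norm one is at least \(c\|k\|\) on \(K\), then \(\beta\ge c\). Thus \(\beta\) is the coefficient of linearity of [9], and \(\beta>0\) exactly when \(K\) has a bounded base (see [14, Section 2]).

**Examples.**

1. For \(K=\mathbb R^m_+\) and the \(\ell_p\) norm, \(\beta=m^{1/p-1}\). To see this, use the average of the coordinate vectors and the functional \(m^{1/p-1}\sum_i y_i\).
2. For the positive semidefinite cone in the symmetric \(n\times n\) matrices with the Frobenius norm, the same argument with the trace gives \(\beta=n^{-1/2}\).
3. For the Lorentz cone in a Hilbert space of any dimension at least two, \(\beta=1/\sqrt2\).
4. For the nonnegative functions in \(C[0,1]\) or \(L^p[0,1]\), \(1<p\le\infty\), averages of functions with disjoint supports show that \(\beta=0\).

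**3. Scalarization.** We first identify \(\beta\) as a degree of minimality.

**Lemma 3.1.** *Let \(0\le\alpha<\beta\), and let \(y_0\in S\) satisfy \(\phi(y-y_0)\ge-\alpha\|y-y_0\|\) for all \(y\in S\). Then (2.1) holds with \(L=(\beta-\alpha)/(1+\beta)\).*

*Proof.* For \(v=y-y_0\) and \(k\in K\),
\[
\|v+k\|\ge\phi(v+k)\ge-\alpha\|v\|+\beta\|k\|\ge(\beta-\alpha)\|v\|-\beta\|v+k\|.
\]
Hence \(d_{-K}(v)\ge L\|v\|\). For \(v\neq0\) this gives \(v\notin-K\), so \(\Delta_{-K}(v)=d_{-K}(v)\). Finally, \(\Delta_{-K}(0)=0\). □

Let \(\sigma(K)\) be the supremum of the numbers \(L>0\) such that every \(S\in\mathcal C\) has a point satisfying (2.1), with \(\sigma(K)=0\) if there are none.

**Proposition 3.2.** *It holds \(\beta/2\le\sigma(K)\le2\beta\).*

*Proof.* If \(\beta>0\), apply Lemma 3.1 with \(\alpha=0\) to a minimum point of \(\phi\). This gives the first inequality.

Since \(\sigma(K)\le1\), for the second we may assume \(\beta<1/2\). Let \(b\) be a convex combination of unit vectors \(k_1,\dots,k_N\in K\) with \(\|b\|<1/2\), and let \(S=\operatorname{conv}\{k_1,\dots,k_N\}\). Write any \(y_0\in S\) as a convex combination \(\sum_i\lambda_ik_i\), and choose \(j\) with \(\lambda_j>0\). Then \(y=y_0+\lambda_j(b-k_j)\) belongs to \(S\), and
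\[
\Delta_{-K}(y-y_0)\le\lambda_j\|b\|,\qquad \|y-y_0\|\ge\lambda_j/2.
\]
So \(\sigma(K)\le2\|b\|\), and we take the infimum over \(b\). □

The next two lemmas are standard. We prove them to keep track of the constants. Put
\[
\Omega(u)=\sup\Big\{\|y-z\|:\ y,z\in B,\ \tfrac12\|y\|^2+\tfrac12\|z\|^2-\big\|\tfrac{y+z}2\big\|^2\le u\Big\}.
\]
If \(Y\) is uniformly convex, then \(\Omega(u)\to0\) as \(u\to0\). In a Hilbert space \(\Omega(u)\le2\sqrt u\).

**Lemma 3.3.** *Let \(g=\ell+c\|\cdot\|^2\), with \(\ell\in Y'\) and \(c>0\), be \(\Lambda\)-Lipschitz on \(B\). Let \(y,y'\) minimize \(g\) on \(S,S'\in\mathcal C\), where \(h(S,S')\le\delta\). Then \(\|y-y'\|\le\delta+\Omega(\Lambda\delta/c)\).*

*Proof.* The two minimum values differ by at most \(\Lambda\delta\). Take \(z\in S\) with \(\|z-y'\|\le\delta\). Then \(g(z)\le g(y)+2\Lambda\delta\). Since \(g((y+z)/2)\ge g(y)\),
\[
\tfrac12g(y)+\tfrac12g(z)-g\big(\tfrac{y+z}2\big)\le\Lambda\delta.
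\]
The linear part cancels, so \(\|y-z\|\le\Omega(\Lambda\delta/c)\). □

Taking \(\ell=0\), we see that \(\theta_0(\varepsilon)>0\) for all \(\varepsilon>0\) in a uniformly convex space.

**Lemma 3.4.** *Let \(f\) be convex and \(\Lambda\)-Lipschitz on \(B\), let \(\eta>0\), and put \(S_\eta=\{y\in S:f(y)\le\min_Sf+\eta\}\). Then, for \(S,S'\in\mathcal C\),*
\[
h(S_\eta,S'_\eta)\le(1+4\Lambda/\eta)\,h(S,S').
\]

*Proof.* Let \(\delta=h(S,S')\) and \(y\in S_\eta\). Take \(z\in S'\) within \(\delta\) of \(y\), so that \(f(z)\le\min_{S'}f+\eta+2\Lambda\delta\). Move \(z\) towards a minimum point of \(f\) on \(S'\) by the fraction \(2\Lambda\delta/(\eta+2\Lambda\delta)\). The new point is in \(S'_\eta\) and lies within \(4\Lambda\delta/\eta\) of \(z\). Now exchange \(S\) and \(S'\). □

**4. Characterizations.** We begin with the lower bound. We construct a family of sets with a budget constraint, indexed by a simplex. A small change in the budget of any one of them drives all efficient points onto a sphere. A stable rule must therefore stay near that sphere on the whole family. Brouwer's theorem, on the other hand, forces it to pass near the origin.

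**Theorem 4.1.** *Let \(Y\) be any normed space and \(s\) a rule of any degree. For all \(\delta>0\) and \(0<r\le1\),*
\[
\omega_s(\delta)+\omega_s(0+)\ \ge\ r-\frac{\beta r^2}{\delta}. \tag{4.1}
\]
*In particular, \(\omega_s(\delta)\ge\min\{\delta/(8\beta),1/4\}\) if \(\beta>0\), and \(\omega_s(\delta)\ge1/2\) if \(\beta=0\).*

*Proof.* We may assume \(\omega_s(\delta)<r\). Let \(K_0=\operatorname{int}K\) if this set is nonempty, and \(K_0=K\setminus\{0\}\) otherwise. Whatever the degree of \(s\),
\[
(S-s(S))\cap-K_0=\emptyset\qquad\text{for all }S\in\mathcal C. \tag{4.2}
\]

Fix \(\beta'>\beta\). The unit vectors of \(K_0\) are dense in those of \(K\). Hence there are unit vectors \(k_1,\dots,k_N\in K_0\) and a point \(w\) of the standard simplex \(\Sigma\subset\mathbb R^N\) such that \(b=\sum_iw_ik_i\) satisfies \(\|b\|<\beta'\). Put \(M=r^2/\delta\).

*Step 1: the family.* For \(x\in\Sigma\) define
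\[
a_i(x)=\min\{1,Nx_i\},\qquad v_i(x)=a_i(x)k_i+(1-a_i(x))\sum_lx_lk_l.
\]
Each \(v_i(x)\) is continuous in \(x\), and is a convex combination of those \(k_l\) for which \(x_l>0\). Let
\[
P(x)=\Big\{-\sum_it_iv_i(x):\ t\ge0,\ \sum_it_i\le M\Big\},\qquad S(x)=P(x)\cap rB.
\]
Then \(S(x)\in\mathcal C\), and \(P\) is Hausdorff continuous. So is \(S\). Indeed, if \(y\in S(x)\), \(z\in P(x')\) and \(\|y-z\|\le\eta\), then \(rz/(r+\eta)\) belongs to \(S(x')\) and lies within \(2\eta\) of \(y\).

*Step 2: the rule stays near the sphere.* Fix \(x\) and choose \(j\) with \(x_j\ge1/N\), so that \(v_j(x)=k_j\). Take \(\psi\in Y'\) with \(\|\psi\|=\psi(k_j)=1\), and set
\[
S'=\Big\{y=-\sum_it_iv_i(x):\ t\ge0,\ \|y\|\le r,\ \sum_it_i+\psi(y)\le M\Big\}.
\]
The admissible \(t\) form a compact convex set containing \(0\), so \(S'\in\mathcal C\).

Let \(\rho=M/(M+r)\). A point of \(S'\) has \(\sum_it_i\le M+r\), whence \(\rho S'\subseteq S(x)\). A point of \(S(x)\) has \(\sum_it_i+\psi(y)\le M+r\), whence \(\rho S(x)\subseteq S'\). Therefore
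\[
h(S(x),S')\le(1-\rho)r\le r^2/M=\delta.
\]

Increasing \(t_j\) by \(\tau\) replaces \(y\) with \(y-\tau k_j\) and leaves \(\sum_it_i+\psi(y)\) unchanged. So, if \(y\in S'\) and \(\|y\|<r\), then \(y-\tau k_j\in S'\) for small \(\tau>0\). By (4.2), \(\|s(S')\|=r\). Consequently
\[
\|s(S(x))\|\ge r-\omega_s(\delta)>0\qquad\text{for all }x\in\Sigma. \tag{4.3}
\]

*Step 3: the rule passes near the origin.* Fix \(\eta>0\). Triangulate \(\Sigma\) so finely that \(h(S(x),S(x'))\le\eta\) whenever \(x,x'\) lie in the same cell. By Step 1, at each vertex \(x\) of the triangulation we can write
\[
s(S(x))=-\sum_lc_l(x)k_l,\qquad c(x)\ge0,\quad\sum_lc_l(x)\le M,
\]
with \(c_l(x)=0\) whenever \(x_l=0\). By (4.3), \(c(x)\ne0\).

Extend \(c\) affinely to every cell. Then \(x\mapsto c(x)/\sum_lc_l(x)\) is a continuous map of \(\Sigma\) which sends each face into itself. By a standard consequence of Brouwer's theorem, such a map is onto. Hence \(c(\bar x)=\tau w\) for some \(\bar x\in\Sigma\) and \(0<\tau\le M\).

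It follows that \(-\tau b\) is a convex combination of the points \(s(S(x))\), where \(x\) runs over the vertices of a cell containing \(\bar x\). These points are within \(\omega_s(\eta)\) of one another. Each therefore has norm at most \(M\beta'+\omega_s(\eta)\). Together with (4.3), this gives
\[
r-\omega_s(\delta)\le\beta'r^2/\delta+\omega_s(\eta).
\]
Letting \(\eta\downarrow0\) and then \(\beta'\downarrow\beta\) proves (4.1).

For the last assertions use \(\omega_s(0+)\le\omega_s(\delta)\), and take \(r=\min\{1,\delta/(2\beta)\}\) if \(\beta>0\) and \(r=1\) if \(\beta=0\). □

The converse estimate is achieved at the highest degree. By Proposition 3.2, the slope obtained is also optimal up to an absolute factor.

**Theorem 4.2.** *Let \(\beta>0\).*

*a) Let \(Y\) be any normed space and \(0<\varepsilon\le1\). If a selector \(s_0\) satisfies \(\omega_{s_0}(\delta_0)\le\varepsilon/2\), there is a superefficient rule \(s\) with \(\omega_s(\varepsilon\beta\delta_0/40)\le\varepsilon\).*

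*b) If \(Y\) is uniformly convex, there is a superefficient rule \(s\) with \(\omega_s(\delta)\le\delta+\Omega(6\delta/\beta)\) for all \(\delta>0\).*

*In both cases \(s(S)\) satisfies (2.1) with \(L=\beta/4\).*

*Proof.* (a) Define \(S_\eta\) as in Lemma 3.4, with \(f=\phi\) and \(\eta=\varepsilon\beta/8\). Put \(p=s_0(S_\eta)\), and let \(s(S)\) minimize \(\phi+(\beta/2)\|\cdot-p\|\) on \(S\). Lemma 3.1 applies with \(\alpha=\beta/2\) and gives the slope \(\beta/4\).

Comparison with \(p\) yields \((\beta/2)\|s(S)-p\|\le\eta\), that is, \(\|s(S)-p\|\le\varepsilon/4\). If \(h(S,S')\le\eta\delta_0/5\), Lemma 3.4 gives \(h(S_\eta,S'_\eta)\le\delta_0\). Hence \(\|s(S)-s(S')\|\le\varepsilon/4+\varepsilon/2+\varepsilon/4\).

(b) Let \(s(S)\) minimize \(\phi+(\beta/4)\|\cdot\|^2\) on \(S\). The second term is \(\beta/2\)-Lipschitz on \(B\). Apply Lemma 3.1 with \(\alpha=\beta/2\), and Lemma 3.3 with \(\Lambda=3/2\). □

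Combining the two theorems with the inclusions recalled in Section 2, we obtain the main result.

**Theorem 4.3.** *For every normed space, every closed convex pointed cone \(K\ne\{0\}\), every degree \(D\) and every \(0<\varepsilon<1/4\),*
\[
\frac{\varepsilon\,\theta_0(\varepsilon/2)}{40}\,\beta(K)\ \le\ \theta_D(\varepsilon)\ \le\ 8\varepsilon\,\beta(K).
\]
*Suppose that \(\theta_0(\varepsilon/2)>0\), as happens in every uniformly convex space. Then \(\theta_D(\varepsilon)\), \(\beta(K)\) and \(\sigma(K)\) are comparable, with constants depending only on \(Y\) and \(\varepsilon\).*

**Corollary 4.4.** *If \(K\) has no bounded base, no rule of any degree is uniformly continuous. If \(Y\) is uniformly convex, the following are equivalent:*

*a) \(K\) has a bounded base;*

*b) there is a rule \(s\) of some degree with \(\omega_s(0+)<1/2\);*

*c) there is a uniformly continuous superefficient rule.*

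*If \(Y\) is a Hilbert space and \(\beta>0\), the infimum of the \(1/2\)-Hölder constants of rules of any given degree lies between \(\beta^{-1/2}/3\) and \(6\beta^{-1/2}\).*

*Proof.* Only the last statement needs an argument. For a Hölder rule, (4.1) with \(r=1\) gives \(\omega_s(2\beta)\ge1/2\), which yields the lower bound. The rule of Theorem 4.2(b) satisfies
\[
\omega_s(\delta)\le\delta+\sqrt{24\delta/\beta}\le6\sqrt{\delta/\beta}\qquad(\delta\le\beta).
\]
For \(\delta>\beta\) use \(\omega_s\le2\). □

Thus in \(L^p[0,1]\), \(1<p<\infty\), an admissible point can be chosen in a uniformly continuous way, whereas a point efficient for the natural order cannot.

**Corollary 4.5.** *Let \(K=\mathbb R^m_+\) with the \(\ell_p\) norm, \(1<p\le\infty\), and let \(0<\varepsilon<1/4\). There is \(c(p,\varepsilon)>0\) such that, for every \(m\) and every degree \(D\),*
\[
c(p,\varepsilon)\,m^{1/p-1}\le\theta_D(\varepsilon)\le8\varepsilon\,m^{1/p-1}.
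\]

*Proof.* The upper bound is contained in Theorem 4.3. For \(p<\infty\), the function \(\Omega\) of \(\ell_p^m\) is bounded by that of \(\ell_p\), so Theorem 4.2(b) gives the lower bound.

For \(p=\infty\), let \(s(S)\) minimize \(g(y)=\sum_i(y_i+y_i^2/4)\), which is \(3m/2\)-Lipschitz on \(B\). The proof of Lemma 3.3 gives \(\|y-z\|_2^2/16\le3m\delta/2\), and so \(\omega_s(\delta)\le\delta+\sqrt{24m\delta}\).

The partial derivatives of \(g\) lie in \([1/2,3/2]\) on \(B\). For \(v\in S-s(S)\), the first order condition therefore gives \(\|v^-\|_1\le3\|v^+\|_1\). Hence \(\Delta_{-K}(v)=\max_iv_i\ge\|v\|_\infty/(3m)\), and \(s(S)\) is superefficient. □

**Remark 4.6.** These estimates determine the dependence on the cone at a fixed accuracy. They do not determine the dependence on \(\varepsilon\): in a Hilbert space they place \(\theta_D(\varepsilon)\) between \(\varepsilon^2\beta/36\) and \(8\varepsilon\beta\).

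**5. Further Results about Randomized Rules.** One may try to escape the topological argument by choosing at random. In this section \(Y=\mathbb R^m\) has the Euclidean norm and \(K=\mathbb R^m_+\), so that the deterministic threshold has order \(m^{-1/2}\).

A *randomized rule* assigns to each \(S\in\mathcal C\) a finitely supported probability \(\mu_S\) on \(E(S)\). We compare outputs by the Kantorovich distance \(W(\mu,\mu')\), the least value of \(\mathbb E\|y-y'\|\) over all couplings of \(\mu\) and \(\mu'\). Let \(\theta^{\rm rand}_m(\varepsilon)\) be the threshold defined with this distance, as in Definition 2.2.

**Theorem 5.1.** *For \(0<\varepsilon<1\) there is \(c(\varepsilon)>0\) such that \(\theta^{\rm rand}_m(\varepsilon)\ge c(\varepsilon)(m\log m)^{-1/3}\) for all \(m\ge2\).*

*Proof.* We treat the large negative coordinates by exponential weights, as in [12], and the others by a weighted sum. Let \(\eta=(\varepsilon/20)^2\), let \(1\le\nu\le m\) be an integer, and put \(\lambda=\nu^{-1/2}\). For \(a\in\mathbb R^m_+\) define
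\[
\Phi_a(y)=\|y^+\|^2+2\langle a,y\rangle+2\lambda\|a\|_1+\|a\|^2,\qquad\Phi=\min_{a\ge0}\Phi_a.
\]
Each \(\Phi_a\) is convex and nondecreasing. If \(\|a\|\le1\), it is 4-Lipschitz on \(B\).

The minimum is attained at \(a_i=(-y_i-\lambda)^+\). For \(y\in B\), this vector lies in \(B\) and has at most \(\nu\) nonzero coordinates. Moreover, \(\Phi(y)=\sum_if(y_i)\) with \(f(t)=(t^+)^2-((-t-\lambda)^+)^2\). Since \(f'(t)\ge2|t|-2\lambda\), integration gives
\[
\Phi(y)-\Phi(y-u)\ge\tfrac12\|u\|^2-2\lambda\|u\|_1\qquad(u\ge0). \tag{5.1}
\]

For each set of \(\nu\) coordinates, take an \(\eta\)-net of the nonnegative vectors of \(B\) supported there. The union \(\mathcal A\) of these nets can be chosen with \(|\mathcal A|\le(3m/\eta)^\nu\). Write \(V_a=\min_S\Phi_a\) and \(V=\min_S\Phi\). On a fixed support, \(\Phi_a(y)\) is 6-Lipschitz in \(a\) for \(a,y\in B\). Hence \(\min_{\mathcal A}V_a\le V+6\eta\).

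Draw \(a\in\mathcal A\) with probability proportional to \(\exp(-V_a/\gamma)\), where \(\gamma=\eta/(\nu\log(3m/\eta))\). The entropy of this distribution is at most \(\log|\mathcal A|\), so
\[
\mathbb EV_a\le\min_{\mathcal A}V_a+\gamma\log|\mathcal A|\le V+7\eta. \tag{5.2}
\]
Let \(y_a\) minimize \(G(y)=\lambda\sum_iy_i+\eta\|y\|^2\) on the set \(L_a=\{y\in S:\Phi_a(y)\le V_a+\eta\}\). The rule returns a fixed efficient point \(z_a\le y_a\) of \(S\), which exists by compactness.

Put \(u=y_a-z_a\). By monotonicity \(z_a\in L_a\), so \(G(y_a)\le G(z_a)\) and \(\lambda\|u\|_1\le\eta\). Then (5.1) gives \(\|u\|^2\le2(V_a-V)+6\eta\). By (5.2),
\[
\mathbb E\|y_a-z_a\|\le5\sqrt\eta.
\]

Now let \(h(S,S')\le\delta\). Each \(V_a\) changes by at most \(4\delta\), so the two draws of \(a\) can be coupled to disagree with probability at most \(8\delta/\gamma\). By Lemma 3.4, each \(L_a\) moves by at most \(17\delta/\eta\). The function \(G\) is \(3\sqrt{m/\nu}\)-Lipschitz on \(B\), so Lemma 3.3 controls the change of \(y_a\). Altogether,
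\[
W(\mu_S,\mu_{S'})\le10\sqrt\eta+\frac{16\delta}{\gamma}+\frac{17\delta}{\eta}+\frac2\eta\Big(51\,\delta\sqrt{m/\nu}\Big)^{1/2}.
\]
The first term is \(\varepsilon/2\). Choose \(\nu=\lceil m^{1/3}(\log m)^{-2/3}\rceil\). Then both \(\nu\log m\) and \(\sqrt{m/\nu}\) are \(O((m\log m)^{1/3})\). The remaining terms thus add up to at most \(\varepsilon/2\) when \(\delta\le c(\varepsilon)(m\log m)^{-1/3}\). □

For the opposite bound we need a lemma on interlacing chains. The use of interlacing to obstruct uniform continuity is borrowed from Banach space theory; see [11] and, for maps into the sphere of \(\ell_1\), [5].

**Lemma 5.2.** *Let \(N=4^{2n}\). Suppose that each chain \(A=(A_1\supseteq\dots\supseteq A_n)\) of nonempty subsets of \(\{1,\dots,N\}\) is assigned a probability vector \(p_A\) with \(p_A(A_1)\ge3/4\). Then there are chains \(A,A'\) such that*
\[
A_1\supseteq A_1'\supseteq A_2\supseteq\dots\supseteq A_n\supseteq A_n' \tag{5.3}
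\]
*and \(\|p_A-p_{A'}\|_1\ge5/8\).*

*Proof.* Choose the sets in (5.3) uniformly at random, with successive sizes \(N/4,N/16,\dots,1\). Put \(F=\bigcup_j(A_j\setminus A_j')\), \(A_{n+1}=\emptyset\) and \(A'_0=\{1,\dots,N\}\).

Given \(A\), a point of \(A_j\setminus A_{j+1}\) belongs to \(A_j'\) with probability at most \(1/4\). Hence \(\mathbb Ep_A(F)\ge9/16\).

Given \(A'\), a point of \(A'_{j-1}\setminus A'_j\) belongs to \(A_j\) with probability at most \(1/4\), and no point of \(A'_n\) is in \(F\). Hence \(\mathbb Ep_{A'}(F)\le1/4\).

For some outcome, then, \(p_A(F)-p_{A'}(F)\ge5/16\), which proves the claim. □

**Theorem 5.3.** *There is an absolute constant \(C\) such that \(\theta^{\rm rand}_m(\varepsilon)\le Cm^{-1/5}\) for all \(m\) and \(0<\varepsilon\le1/10\).*

*Proof.* Let \(n\ge1\), \(N=4^{2n}\) and \(Q=1600n^2\). Choose \(N\) independent random words of length \(8nQ\) over an alphabet of \(6Q\) letters. Two of them agree in at least \(8n\) places with probability at most
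\[
\binom{8nQ}{8n}(6Q)^{-8n}\le(e/6)^{8n}<N^{-2}.
\]
So there is a choice for which this never happens. Encode each word by the normalized indicator of its (place, letter) pairs. If \(m\ge48nQ^2=:C_0n^5\), we obtain unit vectors \(u_1,\dots,u_N\in\mathbb R^m_+\) with pairwise inner products at most \(1/Q\). The map \(Tt=\sum_it_iu_i\) then satisfies
\[
\big|\,\|Tt\|^2-\|t\|^2\big|\le1/100\qquad\text{whenever }\|t\|_1\le4n. \tag{5.4}
\]

Put \(\tau_j=2^{(j-1)/n-1}\), so that \(\tau_1=1/2\) and \(\tau_{n+1}=1\). For each chain \(A\) fix \(i_A\in A_n\), and let
\[
P_A=\Big\{t\in\mathbb R^N_+:\ \|t\|\le1,\ \ \sum_{i\ne i_A}t_i\le n,\ \ \|t|_{A_j^c}\|\le\tau_j\ (1\le j\le n)\Big\}.
\]
Elements of \(P_A\) have \(\|t\|_1\le n+1\). By (5.4), the set \(S_A=-\frac12T(P_A)\) belongs to \(\mathcal C\).

Let \(\rho=1-1/n\). Then \(\rho\tau_{j+1}\le\tau_j\) and \(\rho(n+1)\le n\). For chains satisfying (5.3), it follows that \(\rho P_A\subseteq P_{A'}\) and \(\rho P_{A'}\subseteq P_A\). Hence \(h(S_A,S_{A'})\le1/n\).

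Consider a randomized rule. For each \(y\) in the support of \(\mu_{S_A}\), choose \(t\in P_A\) with \(y=-Tt/2\). Then \(\|t\|=1\), since otherwise we could increase \(t_{i_A}\) and contradict efficiency. Thus \(p_A=(\mathbb Et_i^2)_i\) is a probability vector, and \(p_A(A_1)\ge1-\tau_1^2=3/4\).

Take \(A,A'\) from Lemma 5.2, and couple \(\mu_{S_A}\) and \(\mu_{S_{A'}}\) optimally. The Cauchy–Schwarz inequality and (5.4) give
\[
\frac58\le\mathbb E\sum_i|t_i^2-t_i'^2|\le2\,\mathbb E\|t-t'\|\le4W(\mu_{S_A},\mu_{S_{A'}})+\frac15.
\]
Hence \(W(\mu_{S_A},\mu_{S_{A'}})>1/10\), and \(\theta^{\rm rand}_m(\varepsilon)\le1/n\).

For \(m\ge C_0\), take the largest \(n\) with \(C_0n^5\le m\). For smaller \(m\), singletons show that \(\theta^{\rm rand}_m(\varepsilon)\le\varepsilon\), and it suffices to enlarge \(C\). □

Randomization therefore improves on every deterministic rule when the objectives are many, but the loss remains polynomial. We have not determined the exact randomized exponent, which lies between \(1/5\) and \(1/3\).
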